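# Information-theoretically Safe Bias Classifier Against All Adaptive Gradient-based Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

The bias classifier of a ReLU network predicts with the constant term of the local affine piece. Yu and Gao showed that a random linear mask makes certain fixed gradient attacks on this classifier move in a random direction. Can it be protected against every attack that sees values and Jacobians? We rewrite any ReLU network, at polynomial cost and without changing any label of its bias classifier, so that it is locally constant outside arbitrarily thin slabs. After a secret input rescaling arbitrarily close to the identity, any $q$ adaptive value-and-Jacobian queries can be simulated by $q$ label queries, except with probability $\epsilon$. Up to $\epsilon$, no network with the same bias classifier is safer against $q$-query attacks. For quantized inputs, a second construction needs no secret rescaling, has a polynomial Lipschitz constant, and leaks $O(\log^2 n)$ bits per query in dimension $n$, for fixed numbers of classes and grey levels. We prove that $\Omega(\log n)$ bits are unavoidable.

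## 1 Introduction

Neural classifiers can be fooled by small perturbations, which are usually found by following gradients (Goodfellow et al., 2015; Carlini & Wagner, 2017; Madry et al., 2018). Gradients can also reveal the model itself (Milli et al., 2019). Many defenses try to make them uninformative, but these tend to fail once the attack is adapted to the defense (Athalye et al., 2018).

Yu and Gao [YG] proposed a defense that comes with a proof. A ReLU network $F:\mathbb R^n\to\mathbb R^m$ has the local form

$$F(x)=J_F(x)x+B_F(x),$$

and they classify by the largest coordinate of $B_F(x)$. Adding a random linear map $W_Rx$ changes the Jacobian and leaves $B_F$ fixed. Their main result, Theorem 11, states that the Carlini–Wagner direction of the masked network creates adversarial examples at the same rate $\mathcal C$ as a random direction. For FGSM they obtain this when $m=2$, and the bound $(m-1)\mathcal C+(m-2)^2/\sqrt\lambda$ in general, where $\lambda$ is the scale of the mask (Theorems 14 and 15).

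These theorems and their multi-step versions concern two prescribed update rules. They do not restrict an attacker who uses the same information differently. This leads to the following question.

**Question. Can a given bias classifier be realized by a network that is as safe as possible against all attacks using its values and Jacobians?**

One query always reveals one label, because $B_F(z)=F(z)-J_F(z)z$. The best possible outcome is therefore that it reveals nothing else. Our contributions are as follows.

First, every bias classifier has a *flat* realization of polynomial size. It gives the same label at every input and outputs a one-hot vector outside arbitrarily thin slabs (Theorem 2).

Second, and this is our main result, the flat network with a secret input scale reduces every adaptive $q$-query attack to a $q$-query label attack (Theorem 5). The attacker may have unlimited computing power, and $m$ is arbitrary. The resulting safety is optimal (Corollary 6). With a suitable mask, the same network also has the exact random-direction property of [YG] (Proposition 8).

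Third, for quantized inputs we remove both the secret scale and the error probability. We determine the least possible leakage per query up to one logarithmic factor, for binary classifiers with a fixed number of grey levels (Theorems 10 and 11).

Finally, an example shows the size of the gain. Two queries defeat every mask of the type used in [YG], whereas $n/16$ queries to our network succeed with exponentially small probability.

## 2 Related Work

**Adversarial Defenses.** The closest work is [YG], from which we take the bias classifier, the value-and-Jacobian interface and the linear mask. Flattening a network is a familiar form of gradient masking (Papernot et al., 2016; Goodfellow, 2018). Other defenses alter the returned scores to mislead query attacks (Chen et al., 2022; Fu et al., 2026; Dashtbani et al., 2026).

Saturating the output preserves the label of an ordinary classifier. For a bias classifier it need not, because the large Jacobian in a transition zone enters the prediction. The main work in this paper is to keep the label correct throughout these zones.

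**Provable Robustness.** Shi et al. (2019) and Głuch & Urbanke (2021) study guarantees against attackers with limited queries. Milli et al. (2019) show that gradient queries can save a factor of about $n$ over membership queries. We know of no earlier reduction from gradient queries to label queries that preserves a bias classifier.

**Techniques.** We borrow several standard ideas:

- security by simulation (Goldwasser et al., 1989);
- union bounds over transcripts, as in Blum & Hardt (2015);
- writing a network as a difference of convex functions (Zhang et al., 2018);
- bit extraction (Bartlett et al., 1998), with its errors repaired by a median of three (Lu et al., 2021).

Lemma 1 is a form of the full-gradient identity of Srinivas & Fleuret (2019).

## 3 Flat Bias Classifier

In this section we fix notation and state the representation theorem behind the main result.

### 3.1 Bias classifier

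Let $m\ge2$, $\mathbb I=[0,1]$ and $[v]_+=\max(v,0)$, and let $e_y$ be the $y$-th unit vector. Inputs range over $\Omega=\{x:\|x\|_1<3n\}$, which contains all perturbations of $\mathbb I^n$ of $\ell_\infty$ radius $\rho\le1$. A *network* is an acyclic graph of affine and ReLU units with real weights. Its *size* is the number of nodes and edges.

If $F$ has size $P$, all its units are affine on each cell of an arrangement of at most $P2^P$ hyperplanes. To obtain these, freeze the ReLU states in all possible ways and take the zero sets of the nonconstant pre-activations. This defines $J_F$ and $B_F$ on the cells. A point $x$ on a hyperplane uses the cell that contains $x+\zeta_t$ for all small $t>0$, where $\zeta_t=(t,t^2,\dots,t^n)$.

The *bias classifier* is $\widehat B_F(x)=\arg\max_y B_F(x)_y$, with ties going to the smallest index. Under these conventions, two bias classifiers that agree on $\Omega$ outside finitely many hyperplanes agree on all of $\Omega$. Also $B_{F(\xi\,\cdot)}(x)=B_F(\xi x)$ for $\xi>0$.

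We call the hyperplanes that miss the origin *walls*, and write them as $\{h\cdot x=1\}$ for $h\in\mathcal H$. Put

$$H=3+\max_{h\in\mathcal H}\|h\|_\infty,\qquad S_\eta=\bigcup_{h\in\mathcal H}\{x:|h\cdot x-1|\le\eta\},$$

with $H=3$ if there are no walls.

Multiplying every bias parameter of $F$ by a new input $u$ gives a network $\widetilde F(x,u)$ of size $O(P)$. It satisfies $\widetilde F(x,u)=uF(x/u)$ for $u>0$, and $\widetilde F(0,0)=0$.

**Lemma 1.** *If $u>0$ and $u\ne h\cdot x$ for all $h\in\mathcal H$, then $\partial_u\widetilde F(x,u)=B_F(x/u)$.*

*Proof.* For $u'$ near $u$, the points $x/u'$ have the same position relative to every hyperplane, so they use the same cell. If $F(z)=Az+b$ on that cell, then $\widetilde F(x,u')=Ax+u'b$. $\square$

### 3.2 Every bias classifier has a flat realization

**Theorem 2.** *Let $F$ have size $P$ and let $0<\eta\le1/2$. There is a network $G$ of size $O(nP+\log(1/\eta)+\log\log H)$ such that*

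1. *$\widehat B_G(x)=\widehat B_F(x)$ for every $x\in\Omega$;*
2. *$G(x)=e_{\widehat B_F(x)}$ and $J_G(x)=0$ for every $x\in\Omega\setminus S_\eta$.*

**Proof Idea.** Regard $u$ as time along the path $x/u$. By Lemma 1, the label is the coordinate of $\widetilde F$ that grows fastest. We give each class a time stamp, which advances only while the path is certified to be in that class. Comparing the stamps gives a network whose bias never prefers a wrong label and whose output is one-hot away from the walls. A small correction removes ties.

A dimension count shows that among $n$ generic short time intervals, at least one avoids all walls. Old stamps can therefore be forgotten, which keeps the size polynomial. The proof is in Appendix A.

## 4 Information-theoretically Safe Bias Classifier

We now define general attacks and prove that the flat network is safe against them.

### 4.1 Adaptive gradient-based attack

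**Definition 3.** *A $q$-query gradient-based attack on a network $\overline F$ is a randomized algorithm that receives a sample $(x,y)$ and possibly side information. It adaptively chooses $z_1,\dots,z_q\in\Omega$, receives the exact pairs $(\overline F(z_j),J_{\overline F}(z_j))$, and outputs a point $z_{q+1}$ with $\|z_{q+1}-x\|_\infty\le\rho$. A label attack receives only the labels $\widehat B_{\overline F}(z_j)$.*

This allows any loss, step rule, restart scheme or finite-difference estimate. Queries need not be close to $x$.

For a classifier $\ell$, the *creation rate* of an attack is $\mathbb P[\ell(z_{q+1})\ne\ell(x)]$. The random-direction rate is $\mathcal C=\mathbb P[\ell(x+\rho V)\ne\ell(x)]$, with $V$ uniform on $\{-1,1\}^n$.

### 4.2 Information-theoretic safety

In [YG], a network is safe against an attack if its creation rate is at most $\mathcal C$. This cannot hold for all attacks, since an attack may test several directions or already know an adversarial example. We require instead that values and Jacobians add nothing to labels.

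Let $G$ be given by Theorem 2. For $\mu>0$, $\xi\in(0,1]$ and $W_R\in\mathbb R^{m\times n}$, put

$$\overline F(x)=\mu G(\xi x)+W_Rx,\qquad \ell(x)=\widehat B_F(\xi x).\tag{1}$$

**Definition 4.** *The simulated run of an attack answers each query $z$ by*

$$(\mu e_{\ell(z)}+W_Rz,\ W_R).\tag{2}$$

*The network $\overline F$ is $(q,\epsilon)$-safe if, for every $q$-query gradient-based attack, the real and simulated runs with the same randomness are identical with probability at least $1-\epsilon$.*

Given $\mu$ and $W_R$, the answer (2) needs one label query and no other access to $F$.

### 4.3 Safety against all adaptive attacks

**Theorem 5.** *Let $F$ have size $P$, let $q\ge1$, and let $\epsilon,\delta\in(0,1/2]$. There is a network $G$ of size*

$$O\Big(nP+q\log m+\log\frac1{\epsilon\delta}+\log\log H\Big)$$

*such that the network (1) has the following properties.*

1. *For all $\mu,\xi,W_R$, we have $\widehat B_{\overline F}=\ell$ on all of $\Omega$.*
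2. *Suppose that $\xi$ is uniform on $[1-\delta,1]$ and independent of $\mu$, $W_R$ and the attacker's inputs and coins. Then $\overline F$ is $(q,\epsilon)$-safe, even if the attacker knows $F$, $G$, $\mu$ and $W_R$.*

*Proof.* Apply Theorem 2 with $\eta=\epsilon\delta/(4P2^Pm^q)$. Since $B_{\overline F}(x)=\mu B_G(\xi x)$, the first claim follows.

For the second, condition on everything except $\xi$. The simulated run is then determined by the labels it receives. Its queries thus lie in a set $Z$ that does not depend on $\xi$, with

$$|Z|\le1+m+\dots+m^{q-1}\le m^q.$$

Fix $z\in Z$ and $h\in\mathcal H$. The event $|\xi\,h\cdot z-1|\le\eta$ is possible only if $h\cdot z\ge1/2$, and it then confines $\xi$ to an interval of length at most $4\eta$. Hence

$$\mathbb P[\xi z\in S_\eta\text{ for some }z\in Z]\le m^q\cdot P2^P\cdot4\eta/\delta=\epsilon.$$

Outside this event, Theorem 2 shows that the real answer at every $z\in Z$ is (2). By induction on the queries, the two runs coincide. $\square$

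The rescaling moves a point of $\mathbb I^n$ by at most $\delta$, at a cost of only $O(\log(1/\delta))$ in size. The proof uses nothing about the law of $\xi\in(0,1]$ except that its density is at most $1/\delta$.

To state optimality, draw $F$ from any distribution on a finite family of networks, jointly with the sample and side information. Draw $\xi$ and $(\mu,W_R)$ independently of these and of each other. For a random network $F'$ with $\widehat B_{F'}=\ell$, let $\mathrm{Acc}_q(F')$ be the infimum of $\mathbb P[\ell(z_{q+1})=y]$ over all $q$-query gradient-based attacks on $F'$.

**Corollary 6 (highest possible robust accuracy).** *Every such $F'$, of any size and however it is randomized, satisfies*

$$\mathrm{Acc}_q(\overline F)\ge\mathrm{Acc}_q(F')-\epsilon.$$

*Proof.* Take an attack on $\overline F$. An attacker of $F'$ can sample $(\mu,W_R)$ and carry out its simulated run, since each query to $F'$ yields $\ell(z)$. The two outcomes differ with probability at most $\epsilon$. $\square$

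We can also compare with random noise, as [YG] does. Let

$$\mathcal C^*=\mathbb E\sup_{r\in[0,\rho]^n}\mathbb P_V[\ell(x+r\circ V)\ne\ell(x)],$$

where $\circ$ is the coordinatewise product. Call an attack *symmetric* if, for each sample and each constant network, every displacement $z_j-x$ lies in $[-\rho,\rho]^n$ and has a law invariant under coordinate sign changes. Its behavior on other networks is unrestricted.

**Corollary 7.** *Take $W_R=0$ in Theorem 5. Every symmetric $q$-query attack has creation rate at most $(q+1)\mathcal C^*+\epsilon$. If the attack never leaves $x$ on a constant network, its rate is at most $\epsilon$.*

*Proof.* The simulated run agrees with the run on the constant network $\mu e_{\ell(x)}$ up to and including the choice of its first point with a different label. In the constant run, each of the $q+1$ displacements is a mixture of vectors $r\circ V$. A union bound and Theorem 5 give the first claim. In the second case the simulated run outputs $x$. $\square$

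A dependence on $q$ is necessary. If a fraction $p$ of the corners $x+\rho V$ is adversarial, then trying random corners succeeds with probability $1-(1-p)^{q+1}$ against any realization.

### 4.4 Safety against the Carlini–Wagner and FGSM attacks

Theorem 5 leaves the mask free, and an elementary choice retains the exact guarantee of [YG]. Consider $k$ steps of

$$z\leftarrow z+(\rho/k)\,\mathrm{sign}\,\nabla\mathcal L(z),$$

starting at $x$. Here $\mathcal L$ is the cross-entropy loss of $\overline F$, or the margin $\overline F_i-\overline F_y$ for a target $i\ne y$ chosen independently of $W_R$.

**Proposition 8.** *Let $w=(1,2,\dots,m-1,m^2)^\top$, $\lambda=1/(72m^3n)$ and $W_R=\lambda wV^\top$, with $V$ uniform on $\{-1,1\}^n$. For all sufficiently small $\mu$, and all $k$, $\xi$ and $(x,y)$, these attacks end at a uniform point of $x+\rho\{-1,1\}^n$. Their creation rate is exactly $\mathcal C$.*

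*Proof.* Take $\mu$ so small that, on $\Omega$, we have $\mu\|G\|_\infty\le1/(24m)$ and all entries of $\mu J_G$ have absolute value below $\lambda/2$. Then $\|\overline F\|_\infty\le1/(12m)$, so its softmax $p$ satisfies $|p_j-1/m|\le1/(3m^2)$.

The mean $\bar w=(3m-1)/2$ is at distance at least $3/2$ from each $w_j$, and $|p\cdot w-\bar w|\le1/2$. The cross-entropy gradient is $\lambda(p\cdot w-w_y)V$ plus a vector of $\ell_\infty$ norm below $\lambda$. Its sign is therefore $\mathrm{sign}(\bar w-w_y)V$ everywhere. In the same way, the margin gradient has sign $\mathrm{sign}(w_i-w_y)V$. Neither scalar depends on $V$ or on the iterate. $\square$

**Remark 9.** The proof of Theorem 11 in [YG] also treats the target as independent of the mask, and this is needed there. For $F=0$, $n=1$, $m=3$, $y=1$ and $x>0$, choosing the target from their masked logits gives direction $+1$ with probability $3/4$. With our mask, every choice of target gives direction $\pm V$, so the one-step rate is always at most $2\mathcal C$.

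### 4.5 Safety without a secret scale

Images are stored on a grid $\{0,1/N,\dots,1\}^n$. Put $\theta_r=(r-\frac12)/N$ for $1\le r\le N$, and define rounding by $\mathrm{rd}(x)_i=\frac1N\#\{r:x_i\ge\theta_r\}$.

A *grid classifier of size $P$* is a labeling $g$ of the grid such that a network of size $P$ outputs $e_{g(v)}$ at each grid point $v$. If $F$ has size $P$, the restriction of $\widehat B_F$ to the grid has size $O(P)$ (Appendix B).

A rule $g\mapsto G_g$ *leaks at most $b$ bits* if, at each fixed $z$, the pair $(G_g(z),J_{G_g}(z))$ takes at most $2^b$ values as $g$ ranges over all labelings.

**Theorem 10.** *Let $L=\max(2,\lceil\log_2(nN)\rceil)$. There is a deterministic rule with $\widehat B_{G_g}=g\circ\mathrm{rd}$ everywhere that leaks at most*

$$b=2\lceil\log_2m\rceil L^2$$

*bits. The top bias coordinate exceeds the others by at least $1$. The network $G_g$ has size $O(n^2N^2+nNP\log m)$ and $\ell_\infty$ Lipschitz constant $O(nN^2L^2\log m)$.*

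*Consequently, for every $q$ and every joint law of $g$, the sample and the side information, a $q$-query attack succeeds with at most $2^{qb}$ times the probability of the best attack that makes no queries.*

**Theorem 11.** *For $m=2$, every rule with $\widehat B_{G_g}=g\circ\mathrm{rd}$ on $\mathbb I^n$ leaks at least $\frac12\log_2n-1$ bits.*

Thus, for large $n$, no deterministic rule permits error-free simulation by one label per query. Both proofs are in Appendix B.

## 5 A Separating Example

Let $n$ be even, fix $0<\rho\le1/2$, and put $\theta=\rho n/2$. Let $w=(w',-w')$, where $w'$ is secret and uniform on $\{-1,1\}^{n/2}$. Define $F_2=0$ and

$$F_1(x)=\theta/2+[w\cdot x-\theta]_++\rho\,[(w+\mathbf 1)\cdot x-n/8]_+.$$

The bias classifier gives label 1 when $w\cdot x<\theta$ and label 2 when $w\cdot x>\theta$. Take the sample $(x_0,1)$ with $x_0=\frac12\mathbf 1$, and let $\xi$ be uniform on $[3/4,1]$.

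**Masks that preserve the bias vector.** By Lemma 1, a network with the same bias vector as $F(\xi\,\cdot)$ differs from it by a positively homogeneous function. The Jacobian of that function is constant along rays. The first rows of the Jacobians at $x_0$ and $x_0/8$ therefore differ by exactly $\xi\rho(w+\mathbf 1)$. Two queries reveal $w$, and $x_0+\rho w$ is adversarial. This covers the linear masks and the bias-free network masks of [YG].

**The flat network.** A fixed perturbation $d\in[-\rho,\rho]^n$ succeeds only if $w\cdot d\ge\theta$. By Hoeffding's inequality this has probability at most $e^{-n/16}$. A label attack with fixed coins has at most $2^q$ outputs. Apply Theorem 5 with $\mu=1$, $W_R=0$, $q=\lfloor n/16\rfloor$ and $\epsilon=2^{-n}$. We obtain a network of size $O(n^2)$, with the same classifier, against which every $q$-query attack succeeds with probability at most

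$$(2/e)^{n/16}+2^{-n}.$$

## 6 Conclusion

The safety of the bias classifier extends from two prescribed attacks to all adaptive attacks with a given query budget. Up to $\epsilon$, a network of polynomial size attains the highest robust accuracy that any realization of the same classifier can have.

**Limitations and Future Research.** We change the architecture and preserve labels rather than bias vectors. Section 5 shows that bias vectors cannot be preserved in general. Existing adversarial examples remain, so label attacks and transfer attacks are unaffected. Theorem 5 assumes exact arithmetic and uses slopes exponential in $P+q$, while Theorem 10 has polynomial slopes but a weaker guarantee. We leave open the gap between Theorems 10 and 11, and whether the factor $n$ in Theorem 2 is necessary.

## A Proof of Theorem 2

In this appendix $\ell=\widehat B_F$. Since $B_F$ takes finitely many values, subtracting a small positive multiple of $(1,2,\dots,m)$ from $F$ removes all ties without changing $\ell$ or the walls. We assume this has been done.

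### A.1 Certifying the label of an interval

**Lemma 12.** *There is a convex scalar network $\Psi$ of size $O(P)$, affine on the cells of $F$, such that $\widetilde F(z,\cdot)$ is affine on every interval of $(0,\infty)$ on which $\widetilde\Psi(z,\cdot)$ is affine.*

*Proof.* Write each unit as a difference $p-p'$ of convex functions, in topological order. An input is $x_i-0$. An affine combination $b+\sum_jw_j(p_j-p_j')$ has the parts

$$b+\sum_j([w_j]_+p_j+[-w_j]_+p_j')\quad\text{and}\quad\sum_j([w_j]_+p_j'+[-w_j]_+p_j).$$

For a ReLU use $[p-p']_+=\max(p,p')-p'$. Since $\max(p,p')=[p-p']_++p'$, all parts are affine combinations of inputs and units of $F$. They are thus affine on its cells.

Let $\Psi$ be the sum of both parts of all outputs. For convex $p$, the function $u\mapsto up(z/u)$ is convex on $(0,\infty)$. If a sum of convex functions is affine on an interval, then so is each summand. $\square$

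Choose $\gamma>0$ such that distinct values of $B_\Psi$ differ by at least $\gamma$, and the top coordinate of $B_F$ always exceeds the others by at least $\gamma$.

A *kink of $z$* is a point $u>0$ at which $\widetilde\Psi(z,\cdot)$ is not differentiable. By Lemma 1, every kink has the form $h\cdot z$, and the slope increases there by at least $\gamma$. The kinks of $z/b$ are those of $z$ divided by $b$.

Call an interval *clear for $z$* if it contains no kink. On a clear interval, $\ell(z/u)$ takes one value for all but finitely many $u$. We call this value the label of the interval.

For $I=[\alpha,\beta]$ and $0<\tau<\alpha<\beta$, put $I^\tau=[\alpha-\tau,\beta+\tau]$ and

$$D_I(z)=\frac{\widetilde\Psi(z,\beta+\tau)-\widetilde\Psi(z,\beta)-\widetilde\Psi(z,\alpha)+\widetilde\Psi(z,\alpha-\tau)}{\gamma\tau},$$

$$Q(z)=\frac{\widetilde F(z,\beta)-\widetilde F(z,\alpha)}{\gamma(\beta-\alpha)},\qquad
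\varphi_{y,I}=2\Big[\min\Big(1-D_I,\ Q_y-\max_{i\ne y}Q_i\Big)\Big]_+.$$

**Lemma 13.** *These functions, for all $y$ together, have a network of size $O(P)$. Moreover:*

1. *$D_I\ge0$. If $D_I(z)<1$, then $I$ is clear. If $I^\tau$ is clear, then $D_I(z)=0$.*
2. *If $\varphi_{y,I}(z)>0$, then $I$ is clear with label $y$.*
3. *If $I^\tau$ is clear with label $y$, then $\varphi_{y,I}(z)=2$.*

*Proof.* The quantity $\gamma D_I$ is the average slope just after $I$ minus the average slope just before it. Convexity gives the first claim. On a clear interval, $\gamma Q$ is the bias vector of $F$, which gives the other two. Prefix and suffix maxima compute all the values $\max_{i\ne y}Q_i$ with $O(m)$ units. $\square$

Put $c=1+\eta/8$. Then $c^3\le2$ and $[c^{-4},c^4]\subset[1-\eta,1+\eta]$.

**Lemma 14.** *There are $0<\tau\le c^{-3}-c^{-4}$ and intervals $I_k=[\alpha_k,\alpha_k+\tau]\subset(1,c)$, $1\le k\le n$, with the following property. If $\|z\|_1\le1/(2H)$, or if $\|z\|_1\le6n$ is an integer power of $c$, then some $I_k^\tau$ is clear for $z$.*

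*Proof.* Let $X$ be the union of the finitely many spheres $\|z\|_1=c^j$ with $1/(2H)\le c^j\le6n$. The set

$$\mathcal E=\{(h_1\cdot z,\dots,h_n\cdot z):z\in X,\ h_1,\dots,h_n\in\mathcal H\}$$

is a finite union of linear images of $(n-1)$-dimensional polytopes. It is compact and has measure zero in $\mathbb R^n$.

Choose $\alpha\in(1,c)^n\setminus\mathcal E$. Take $\tau$ small enough to satisfy the stated constraints and $2\tau<\mathrm{dist}_\infty(\alpha,\mathcal E)$. If every $I_k^\tau$ contained a kink of one point $z\in X$, these kinks would form a point of $\mathcal E$ within $2\tau$ of $\alpha$, a contradiction. Finally, if $\|z\|_1\le1/(2H)$, all kinks are at most $1/2<1-\tau$. $\square$

### A.2 Time stamps

Fix this $\tau$, and put $I_0=[1,c^2]$, $I_*=[c^{-3},c^3]$ and $K=2/\tau$. Note that $\tau\le1-1/c$, so $K(1-1/c)\ge2$. For $I=[\alpha,\beta]\in\{I_0,\dots,I_n\}$ and $b,u>0$, define the stamp

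$$t_{y,I}(x,b,u)=\min\big(u,\ \beta b,\ b\,\varphi_{y,I}(x/b),\ K[u-\alpha b]_+\big).$$

It is nondecreasing in $u$ and is zero for $u\le\alpha b$. For $u\ge\beta b$ it is constant, because $K(\beta-\alpha)\ge2\ge\beta$. By Lemma 13, it vanishes identically unless $bI$ is clear for $x$ with label $y$. Hence:

$(\ast)$ *If $\ell(x/u)\ne y$ for all but finitely many $u$ in an interval, then every stamp of class $y$ is constant on that interval.*

Define

$$T_y(x,a,u)=\sup_{j\in\mathbb Z,\ 0\le k\le n}t_{y,I_k}(x,c^ja,u),\qquad
\Gamma_y=\min\Big(T_y,\ K\big[T_y-\max_{i\ne y}T_i\big]_+\Big).$$

The map $\Gamma$ is positively homogeneous in $(x,a,u)$, and is unchanged when $a$ is multiplied by $c$. Let $\sigma_0$ be the largest integer power of $c$ not exceeding $1/(4H)$. Put

$$\sigma(x)=\max(\|x\|_1,\sigma_0),\qquad E(x)=\Gamma(x,\sigma(x),1).$$

**Lemma 15.** *On $\Omega$, the function $E$ is computed by a network of size $O(nP+\log(1/\eta)+\log\log H)$.*

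*Proof.* We first truncate the supremum. Call $a$ *valid for $x$* if $a\in[c^{-2},1]$ and $a/\sigma(x)$ is an integer power of $c$. For valid $a$ we have $E(x)=\Gamma(x,a,1)$. We claim that the indices $-3\le j\le1$ suffice.

Stamps with $j\ge2$ vanish at $u=1$. For $b=a/c$, the point $x/b$ satisfies the hypothesis of Lemma 14, since $1/b\le c^3\le2$. So for some $k\ge1$ and some $y$, we have $\varphi_{y,I_k}(x/b)=2$. The interval $bI_k$ ends before time $1$, so the corresponding stamp is at least $b$. Thus $T^*:=\max_yT_y\ge a/c$. Stamps with $j\le-4$ are at most $a/c^2\le T^*/c$.

Deleting these stamps leaves the maximizing classes unchanged, and all other classes have $\Gamma_y=0$ before and after. For a maximizing class $y$, the value $\max_{i\ne y}T_i$ either is unchanged or is at most $T^*/c$ before and after. In the latter case $\Gamma_y=T^*$ both times. This proves the claim.

Since $b\varphi(x/b)=\widetilde\varphi(x,b)$, the truncated formula is a network $\Gamma'(x,a)$ of size $O(nP)$.

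It remains to compute a valid $a$. Choose $d$ with $c^{2^d}>3cn/\sigma_0$ and $d=O(\log(1/\eta)+\log\log(nH))$. Let $\pi_r$ be the continuous three-piece linear function with

$$\pi_r(v)=v\ \text{ for }v\le c^{2^r-1/4},\qquad \pi_r(v)=c^{-2^r}v\ \text{ for }v\ge c^{2^r}.$$

Put $\pi=\pi_0\circ\dots\circ\pi_{d-1}$. Suppose that $\log_cv\in[0,2^d)$ has fractional part $f\le3/4$. Then each step removes one binary digit of its integer part and preserves $f$, so $\pi(v)=c^f$. For $i=0,1,2$ set

$$a_i(x)=c^{-1-i/3}\,\pi\big(c^{i/3}\sigma(x)/\sigma_0\big).$$

This is valid whenever the fractional part of $\log_c\sigma(x)+i/3$ is at most $3/4$, which fails for at most one $i$. Therefore $E(x)$ is the coordinatewise median of the three vectors $\Gamma'(x,a_i(x))$. $\square$

**Lemma 16.** *Let $x\in\Omega$.*

1. *If $I_*$ is clear for $x$ with label $y$, then $E(x)=e_y$.*
2. *If $\|x\|_1>\sigma_0$, the point $x$ lies on no wall of $F$ or $E$, and $\ell(x)=y$, then $B_E(x)_y\ge0\ge B_E(x)_i$ for all $i\ne y$.*

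*Proof.* For the first claim, choose $b=c^j\sigma(x)\in[c^{-2},c^{-1}]$. Then $bI_0^\tau\subset I_*$, so $\varphi_{y,I_0}(x/b)=2$. Each of $c^2b$, $2b$ and $K(1-b)$ is at least $1$, so $T_y=1$ at $u=1$. By $(\ast)$, stamps of other classes are constant on $[1/c,1]$, and hence are at most $1/c$. This gives $\Gamma=e_y$.

For the second claim, homogeneity gives $\widetilde E(x,u)=\Gamma(x,\|x\|_1,u)$ for $u$ near $1$. There $T_y$ is nondecreasing, and every other $T_i$ is constant by $(\ast)$. So $\Gamma_y$ is nondecreasing and every other $\Gamma_i$ is nonincreasing. Now apply Lemma 1. $\square$

### A.3 Removing ties

*Proof of Theorem 2.* Put $A=1+\sup_\Omega\|F\|_\infty$ and

$$F^\circ_y=\max\big(-AD_{I_*},\ \min(F_y,AD_{I_*})\big),\qquad G=E+\kappa F^\circ.$$

Here $\kappa>0$ is chosen so that $\kappa\|B_{F^\circ}\|_\infty<1/2$ everywhere. This is possible because $B_{F^\circ}$ takes finitely many values. The size bound follows from Lemmas 13 and 15.

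Let $x\in\Omega$ avoid the hyperplanes of all these networks, and let $y=\ell(x)$.

If $D_{I_*}(x)<1$, then Lemmas 13 and 16 show that $E$ takes only one-hot values near $x$, with $E(x)=e_y$. By continuity, $E=e_y$ near $x$. Hence $B_G(x)=e_y+\kappa B_{F^\circ}(x)$ has its unique maximum at $y$.

If $D_{I_*}(x)\ge1$, then $F^\circ=F$ near $x$. Also $x$ has a kink in $I_*^\tau\subset[c^{-4},c^4]$, so $\|x\|_1\ge1/(2H)>\sigma_0$. By Lemma 16, the vector $B_G(x)=B_E(x)+\kappa B_F(x)$ again has its unique maximum at $y$.

The two classifiers thus agree outside finitely many hyperplanes, and hence on all of $\Omega$.

Finally, let $x\in\Omega\setminus S_\eta$. Then $I_*^\tau$ is clear with label $\ell(x)$, so $F^\circ(x)=0$ and $G(x)=e_{\ell(x)}$. The set $\Omega\setminus S_\eta$ is open and $G$ is continuous, so $G$ is locally constant there. $\square$

## B Proofs of Section 4.5

We first check that the restriction of $\widehat B_F$ to the grid has size $O(P)$. Choose $t$ so small that, for every grid point $v$, the point $v+\zeta_t$ is interior to the cell used by $v$. For small $\tau$, Lemma 13 shows that $\frac12\varphi_{y,[1,1+\tau]}(v+\zeta_t)$ is the indicator of $\widehat B_F(v)=y$.

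### B.1 Proof of Theorem 10

**Labels along a ray.** Let $R=2^L$. Pad the list of the $nN$ numbers $[x_i]_+/\theta_r$ with zeros to length $R$, and sort it as $t_1\le\dots\le t_R$. This takes $O(R^2)$ min and max gates. Put $t_0=0$ and $\Delta_k=t_k-t_{k-1}$.

On a nonempty gap $t_{k-1}<u<t_k$, the point $\mathrm{rd}(x/u)$ is a fixed grid point $v_k$, and

$$\Delta_k(v_k)_i=\frac1N\sum_{r=1}^N\big[\min([x_i]_+/\theta_r,\ t_k)-t_{k-1}\big]_+.$$

The right side is zero if the gap is empty. For $u>t_R$ we have $\mathrm{rd}(x/u)=0$.

Let $\Phi$ be the network that computes $e_g$ on the grid. For a set $A$ of labels, put

$$p_k=\sum_{y\in A}\widetilde\Phi_y(\Delta_kv_k,\Delta_k).$$

This network equals $\Delta_k$ if the gap is nonempty and $g(v_k)\in A$, and is zero otherwise.

**Masses on a binary tree.** For each dyadic block $I\subset\{1,\dots,R\}$ let $p_I=\max_{k\in I}p_k$. Give the root the mass $M_I=Rp_I$. If $I$ has left and right halves $I',I''$, set

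$$M_{I'}=\min(Rp_{I'},\ M_I-|I''|p_{I''}),$$

$$M_{I''}=M_I-M_{I'}=\max(M_I-Rp_{I'},\ |I''|p_{I''}).$$

We claim that $|I|p_I\le M_I\le Rp_I$ for every block. This holds at the root. If it holds at $I$, then

$$|I'|p_{I'}+|I''|p_{I''}\le M_I\le Rp_{I'}+Rp_{I''},$$

which gives it for both halves. In particular, $p_k\le M_k\le Rp_k$ at the leaves.

**The network.** Put $r_k=\min(\Delta_k,[1-t_{k-1}]_+)$ and

$$f_A(x)=\sum_{k=1}^R\big[\min(Rr_k,\ M_k-\Delta_k+r_k)\big]_++\mathbf 1[g(0)\in A]\,[1-t_R]_+.$$

The functions $t_k$, $\Delta_k$ and $M_k$ are positively homogeneous in $x$. So $\widetilde f_A(x,u)$ is obtained by replacing $1-t_j$ with $u-t_j$.

The $k$-th summand equals $0$ before gap $k$ and $M_k$ after it. Within the gap, its slope in $u$ is $1$ or $R$ if $g(v_k)\in A$, and is $0$ otherwise. By Lemma 1, $B_{f_A}(x)\ge1$ if $g(\mathrm{rd}(x))\in A$, and $B_{f_A}(x)=0$ otherwise. This holds outside finitely many hyperplanes, and then everywhere because $\mathrm{rd}(x+\zeta_t)=\mathrm{rd}(x)$ for small $t$.

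Encode the labels with $\lceil\log_2m\rceil$ binary digits. Let $A$ range over the $2\lceil\log_2m\rceil$ sets obtained by fixing one digit, and put $(G_g)_y=\sum_{A\ni y}f_A$. The true label collects every positive bias term, and each other label misses at least one. So the classifier is correct with margin at least $1$. The size is $O(R^2+RP\log m)$.

**Leakage.** Take an arrangement, independent of $g$, on each of whose cells the following are fixed: the signs of the $x_i$, the order of the numbers $[x_i]_+/\theta_r$ and $1$, and the order of the $\Delta_k$. Let $U$ be the cell used by the query $z$. On $U$, each function $p_I$ is either $0$ or one of the functions $\Delta_k$ with $k\in I$. This leaves at most $2|I|$ possibilities.

Suppose that $t_{k-1}<1<t_k$ on $U$. Then

$$f_A=\sum_{j<k}M_j+\big[\min(Rr_k,\ M_k-\Delta_k+r_k)\big]_+.\tag{3}$$

The first sum is the total mass of the left siblings along the path to leaf $k$. The recursion determines these masses and $M_k$ from $p_k$ and the functions $p_I$ of the $L$ siblings along that path. Hence the number of possible functions $f_A|_U$ is at most

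$$2\prod_{i=0}^{L-1}2^{i+1}=2^{1+L(L+1)/2}\le2^{L^2}.$$

If instead $t_R<1$ on $U$, then $f_A|_U$ is determined by the root mass and one bit. This gives at most $4R\le2^{L^2}$ possibilities. The restriction to $U$ determines the value and Jacobian at $z$. Multiplying over the sets $A$ gives the leakage bound.

**Lipschitz constant.** Each $t_k$ is $2N$-Lipschitz. Each $p_k$ is continuous and equals $0$ or $\Delta_k$ on every cell, so each $p_I$ is $4N$-Lipschitz. By the recursion, each $M_I$ is $4NR(L+1)$-Lipschitz. Formula (3) involves at most $L+1$ block masses, and the case $t_R<1$ involves one. Hence $G_g$ is $O(NRL^2\log m)$-Lipschitz.

**Attacks.** An attack without queries can run a $q$-query attack by guessing each answer uniformly from the at most $2^b$ candidates at the queried point. For any $g$, inputs and coins, all guesses are right with probability at least $2^{-qb}$. $\square$

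### B.2 Proof of Theorem 11

Suppose the rule leaks at most $b$ bits. We may assume $n>4$. Put $d=\lfloor\log_2n\rfloor$ and $f_g=(G_g)_2-(G_g)_1$. There are finitely many labelings $g$, so there are constants $0<\beta\le M$ such that $B_{f_g}\in[\beta,M]$ where the label is 2, and $B_{f_g}\in[-M,0]$ where it is 1.

Let $1/\varepsilon$ be a large integer. For $\omega\in\{0,1\}^d$ put

$$u_\omega=1+\sum_{j=1}^d\omega_j\varepsilon^{2j}.$$

Let $x$ have the $2^d$ coordinates $\theta_1u_\omega$, with all other coordinates zero. On the $2^d-1$ gaps between consecutive $u_\omega$, the point $\mathrm{rd}(x/u)$ takes distinct values. For uniform random $g$, the labels of these gaps are thus independent fair bits. Each variable $X_\omega=\widetilde f_g(x,u_\omega)$ takes at most $2^b$ values.

Lemma 1 gives two facts.

- If $\omega$ and $\omega'$ share their first $j$ digits, then $|X_\omega-X_{\omega'}|\le2M\varepsilon^{2j+2}$.
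- For a string $\nu$ of length $j-1$, consider the gap that separates the extensions of $\nu0$ from those of $\nu1$. The increment of $X$ across it is at least $\beta\varepsilon^{2j}/2$ if its label is 2, and at most $0$ otherwise.

For a string $\nu$ of length $j$ and any extension $\omega$ of it, put

$$Y_\nu=\big\lfloor(X_\omega+s)/\varepsilon^{2j+1}\big\rfloor.$$

For $s$ uniform on $[0,1]$, the first fact shows that this depends on the choice of $\omega$, for some $g$ and $\nu$, with probability $O(\varepsilon)$. The implied constant does not depend on $\varepsilon$. We may therefore fix $\varepsilon<\beta/4$ and $s$ so that all $Y_\nu$ are well defined.

Since $1/\varepsilon$ is an integer, $Y_\nu$ determines the variable of each prefix of $\nu$. By the second fact, $Y_{\nu0}$ and $Y_{\nu1}$ determine the label of the gap between them.

Let $a_0$ be the entropy of $Y_\emptyset$ in bits. For $j\ge1$, let $a_j$ be the average over $|\nu|=j$ of the entropy of $Y_\nu$ conditional on the variable of its parent. By the chain rule, $\sum_{j=0}^da_j$ is the average entropy of the leaf variables $Y_\omega$, which is at most $b$.

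The variables of depth at most $j$ determine $2^j-1$ independent bits, so

$$2^j-1\le\sum_{i=0}^j2^ia_i.$$

Dividing by $2^j$ and summing over $0\le j\le d$ gives $d-1\le2\sum_ia_i\le2b$. Therefore $b\ge\frac12\log_2n-1$. $\square$
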